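\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Mx}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bar t}
\newcommand{\bB}{\overline{B}}

\title[Error estimates without controllability]{Sharp Almost Everywhere Error Estimates of Semi-Lagrangian Schemes for the Minimum Time Problem Without Controllability}
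\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimum time problem for a nonlinear control system whose dynamics is bounded and uniformly $C^{1,1}$ in the state, with a compact target satisfying an interior ball condition. No controllability is assumed, so the minimum time $T$ may be discontinuous or infinite.
We first show that $T$ is locally semiconcave on an open subset of full measure of $\{0<T<\infty\}$, and we estimate the distribution of its second order Taylor constants.
Then we consider monotone, local and first order consistent full discretizations, with step $h$, of the equation for $1-e^{-T}$. We show that they converge with order $1$ at almost every point from which the target can be reached. More precisely, on each sublevel set of $T$ the error is at most $C\delta^{-3}\log(1/\delta)\,h$, outside a set of measure $\delta$ which does not depend on $h$. As a bound uniform over the class of problems and schemes, this is optimal, including the logarithm.
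We apply the method to grids restricted to a thin neighborhood of an optimal trajectory, and to the synthesis of controls. We also show that the interior ball condition cannot be dropped, and that order $1$ can fail in the maximum norm even for an anisotropic eikonal equation whose speed is smooth in the state and whose target is a disc.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Context}
We consider the problem of steering a system $\dot y=b(y,a)$ to a target $\K\subset\R^d$ in minimum time. The usual way to compute the minimum time $T$ is to discretize the Hamilton--Jacobi equation satisfied by $v=1-e^{-T}$ with a semi-Lagrangian scheme \cite{BF90}. After interpolation on a grid, the scheme is the dynamic programming equation of a controlled Markov chain \cite{KD01}. When the time and space steps are of order $h$, this chain deviates from the trajectories of the system by $\sqrt h$. Accordingly, the general estimate for monotone schemes with Lipschitz solutions has order $1/2$ \cite{CL84}. Yet computations often display order $1$.

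Several results explain this under structural assumptions. For discretization in time only, order $1$ follows from semiconcavity \cite{CDI84}. Dupuis and James \cite{DJ98} obtain order $1$ for Markov chain schemes in regions where the value function is smooth along the optimal trajectories. For smooth convex Hamiltonians and semiconcave data, order $1$ holds in $L^1$, by the works of Lin and Tadmor \cite{LT01} and of Basti and Camilli \cite{BC26}. For the viscous approximation with a quadratic Hamiltonian, Liu, Tran and Yu \cite{LTY26} prove order $1$ at the points where the solution is twice differentiable. Bounds which are linear in the time and space steps are also given in \cite{dFN23,dFN26,AM26}, for infinite and finite horizon problems. In \cite{dFN26} the constant involves a discrete Lipschitz constant of the computed controls, which is not known to be bounded.

Our starting point is the work of Akian and Liu \cite{AL24}, who ask for conditions \emph{on the data} under which the full discretization of a minimum time problem has order $1$. They treat systems which can move in every direction, with a speed which is $C^{1,1}$ in the state, and they compare the Markov chain with the deterministic trajectory driven by the same controls. They state an estimate of order $1$ in the maximum norm \cite[Theorem 4.7]{AL24}. They also ask for an estimate whose constant does not deteriorate when the grid is restricted to a small neighborhood of the optimal trajectories.

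In all these results the value function is Lipschitz continuous. For the minimum time problem this amounts to Petrov's condition: at every boundary point of $\K$, some velocity points strictly into $\K$ (see \cite[Chapter IV]{BCD97}). The condition fails for the double integrator, for the Dubins car and for a boat in a strong current. Then $T$ may have infinite slopes and jumps, and it may be infinite on large sets.

Much less is known in this situation. Convergence of schemes for discontinuous value functions is proved, without a rate, in \cite{BBF95}. Bokanowski, Forcadel and Zidani obtain $L^1$ estimates in dimension one \cite{BFZ10a}, and order $1/2$ for an auxiliary level set function in any dimension \cite{BFZ10b}. On the side of regularity, the semiconcavity theorem of Cannarsa and Sinestrari \cite{CS95} has been extended beyond Petrov's condition in \cite{CN10,Ngu10,CN11,CMN24}. These works give in particular twice differentiability almost everywhere, under the assumption that the value function is continuous. We know of no result giving order $1$ for a full discretization of a general nonlinear system without controllability.

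\subsection{Contribution}
We assume only that the control set is compact, that $b$ is continuous, bounded and uniformly $C^{1,1}$ in the state, and that $\K$ is a compact union of balls of a fixed radius (Assumption~\ref{as:data}). The Hamiltonian need not be smooth or strictly convex, and nothing is assumed about the optimal controls. The scheme is any monotone, local and consistent scheme in the sense of Assumption~\ref{as:scheme}. This class contains the scheme of \cite{AL24}, and the usual semi-Lagrangian scheme with $h=\Delta t+\Delta x$ and no relation between the two steps. Let $z^h$ be the discrete solution.

Our main result is Theorem~\ref{th:main}. For every horizon $\bt$ and every $\delta\in(0,1/2]$, there is a set $E_\delta$ of measure at most $\delta$, independent of $h$ and of the grid, such that
\begin{equation}\label{eq:intro}
|z^h(x)-v(x)|\le C\,\delta^{-3}\log(1/\delta)\,h\qquad\text{if } T(x)\le\bt \text{ and } x\notin E_\delta .
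\end{equation}
In particular, the order is $1$ at almost every point from which the target can be reached. In Theorem~\ref{th:sharp} we give a family of planar problems, with uniformly smooth data, for which the factor $\delta^{-3}\log(1/\delta)$ is attained. The same theorem shows that, for a square target, the order can be at most $1/2$ on an open set.

The proof has two parts. The first is a regularity theorem which does not require $T$ to be continuous (Theorem~\ref{th:reg}). The function $T$ is locally semiconcave on an open subset of full measure of $\{0<T<\infty\}$, and its second order Taylor constant belongs to weak $L^{1/3}$ on each set $\{0<T\le\bt\}$. The second part modifies the comparison of \cite{AL24}. We compare the chain with the trajectory which has the same controls and the same \emph{final} point. The initial point of that trajectory is a martingale up to $O(h)$, whatever the strategy. In this way all the interpolation noise is moved to the initial time, and a lower second order bound on $T$ is needed at one point only.

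We give two applications, both valid for almost every $x$ with $0<T(x)<\infty$ and for $h$ small depending on $x$. The error at $x$ remains $O(h)$, with a constant independent of the computational domain, when this domain contains a tube of radius $O(\sqrt{h\log(1/h)})$ around one optimal trajectory (Theorem~\ref{th:point}). Moreover, the discrete feedback produces a random piecewise constant control whose expected loss for the continuous system is $O(h)$ (Theorem~\ref{th:synth}). We do not treat state constraints which are active along the optimal trajectories.

Finally, an exceptional set is needed even for controllable systems. Proposition~\ref{pr:counter} gives an eikonal equation, within the hypotheses of \cite[Theorem 4.7]{AL24}, for which the error at one node is at least $c\sqrt h$. So that theorem does not hold in its stated generality. We use none of the estimates of \cite{AL24}.

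Section~\ref{sec:pre} introduces the control problem and the schemes. Section~\ref{sec:reg} is devoted to the regularity of $T$. In Section~\ref{sec:conv} we prove the error estimates and give the two applications. Section~\ref{sec:opt} contains the examples.

\section{Preliminaries}\label{sec:pre}

\subsection{The Minimum Time Problem}
We write $|\cdot|$ for the Euclidean norm and for the Lebesgue outer measure, $B(x,s)$ and $\bB(x,s)$ for open and closed balls, and $\bB_s=\bB(0,s)$. Let $A$ be a compact metric space, and let $M\ge1$ and $r>0$.

\begin{assumption}\label{as:data}\
\begin{enumerate}
\item The map $b:\R^d\times A\to\R^d$ is continuous, and differentiable in $x$. For every $a\in A$, the maps $b(\cdot,a)$ and $D_xb(\cdot,a)$ are bounded by $M$, and $D_xb(\cdot,a)$ is $M$-Lipschitz.
\item The target $\K$ is nonempty and compact, and it is a union of closed balls of radius $r$.
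\end{enumerate}
\end{assumption}

Smooth systems with unbounded dynamics enter this setting after a cut-off outside a large ball. By (ii), every $y\in\K$ lies on the boundary of a ball of radius $r/2$ contained in $\K$. Equivalently, there is a unit vector $\nu$ such that
\begin{equation}\label{eq:normal}
\nu\cdot u\ge |u|^2/r\quad\Longrightarrow\quad y+u\in\K .
\end{equation}
We call $\nu$ an \emph{inner normal} at $y$, even if $y$ is an interior point.

A \emph{relaxed control} is a measurable map $t\mapsto\mu_t$ from $[0,\infty)$ to the probability measures on $A$. We put $b(x,\mu_t)=\int b(x,a)\,\mu_t(da)$, and we denote by $\Psi^\mu_t(x)$ the solution at time $t$ of
\[
\dot y(t)=b(y(t),\mu_t),\qquad y(0)=x .
\]
Ordinary controls correspond to Dirac measures. The minimum time, its Kru\v zkov transform and its sublevel sets are
\[
T(x)=\inf\{t\ge0 \mid \Psi^\mu_t(x)\in\K\text{ for some }\mu\},\qquad v=1-e^{-T},\qquad \Rc_t=\{T\le t\}.
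\]
Relaxed controls form a compact set on which $(x,t,\mu)\mapsto\Psi^\mu_t(x)$ is continuous \cite{War72}. Hence the infimum is attained when it is finite, and $\Rc_t$ is compact. Using ordinary controls changes $T$ only on a null set, see Remark~\ref{rk:ordinary}.

We fix an arbitrary horizon $\bt\ge1$. In Sections~\ref{sec:pre}--\ref{sec:conv}, all constants $c,C,c_i,C_i$ are positive and depend only on $d$, $M$, $r$, $\operatorname{diam}\K$ and $\bt$. By Gronwall's lemma, there is such a constant $C_\Psi\ge1$ for which, for every $\mu$ and every $t\le\bt+2$,
\begin{equation}\label{eq:flow}
D\Psi^\mu_t\text{ and }D\big((\Psi^\mu_t)^{-1}\big)\text{ are bounded by }C_\Psi\text{ and are }C_\Psi\text{-Lipschitz}.
\end{equation}
Also $|\Rc_{\bt+2}|\le C$, because $b$ is bounded.

\subsection{The Full Discretization Schemes}
Let $0<h\le1/(2M)$. A scheme is given by a locally finite set of nodes $X^h\subset\R^d$ and, for each $x\in X^h$ and $a\in A$, by a time step $\tau(x,a)$ and weights $\lambda(x,a,y)\ge0$, $y\in X^h$, with sum $1$.

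\begin{assumption}\label{as:scheme}\
\begin{enumerate}
\item Every point of $\R^d$ is within distance $Mh$ of a node, and $\lambda(x,a,y)=0$ if $|y-x|>Mh$.
\item $0<\tau_{\min}\le\tau(x,a)\le Mh$, where $\tau_{\min}$ may depend on $h$ in any way.
\item For all $x\in X^h$ and $a\in A$, with $\tau=\tau(x,a)$,
\[
\Big|\sum_y\lambda(x,a,y)(y-x)-\tau\, b(x,a)\Big|\le Mh\tau,\qquad
\sum_y\lambda(x,a,y)|y-x|^2\le Mh\tau .
\]
\end{enumerate}
\end{assumption}

Given a computational domain $\Oc\subset\R^d$, which may be any set, the discrete equation is
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
&z^h_\Oc(x)=\inf_{a\in A}\Big\{\tau(x,a)+(1-\tau(x,a))\sum_y\lambda(x,a,y)z^h_\Oc(y)\Big\}, && x\in (X^h\cap\Oc)\setminus\K,\\
&z^h_\Oc(x)=1, && x\in X^h\setminus(\Oc\cup\K),\\
&z^h_\Oc(x)=0, && x\in X^h\cap\K .
\end{aligned}
\right.
\end{equation}
It has a unique bounded solution, with values in $[0,1]$, since the right-hand side is a contraction. We write $z^h$ when $\Oc=\R^d$. For $x\in\R^d$ we choose a nearest node $x^h$ and put $z^h_\Oc(x)=z^h_\Oc(x^h)$. We only use that $|x^h-x|\le Mh$, so our estimates also hold for any convex combination of the values at such nodes.

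\begin{remark}\label{rk:schemes}
The full discretization of \cite{AL24} corresponds to $A=\{|\alpha|=1\}$, $b=f(x,\alpha)\alpha$ and $\tau=h/f(x,\alpha)$, with a speed $f$ bounded away from $0$. Its weights are carried by neighboring nodes and have barycenter $x+h\alpha$. So Assumption~\ref{as:scheme} holds for $M$ large.

In the scheme of \cite{BF90}, combined with linear or multilinear interpolation $I$ on a shape regular mesh of size $\Delta x$, one has $\tau=1-e^{-\Delta t}$, and the weights are those of $I$ at $x+\Delta t\,b(x,a)$. Assumption~\ref{as:scheme} holds with $h=\Delta t+\Delta x$. For the last inequality, note that $I[\,|\cdot-x|^2]$ vanishes at the node $x$ and is $O(h)$-Lipschitz on the segment from $x$ to $x+\Delta t\,b(x,a)$.
\end{remark}

\section{The Minimum Time Function: Semiconcavity Without Controllability}\label{sec:reg}

Assumption~\ref{as:data} is in force in this section. For $0<T(x)<\infty$ we define the \emph{slope}
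\begin{equation}\label{eq:slope}
\ell(x)=\max\Big\{1,\ \frac1{T(x)},\ \sup_{x'\ne x}\frac{T(x)-T(x')}{|x-x'|}\Big\}\in[1,\infty],
\end{equation}
and we put $\G=\{x\mid 0<T(x)<\infty,\ \ell(x)<\infty\}$. The slope bounds $T$ from below only. We show first that it is finite almost everywhere, and then that this one-sided bound at a single point forces semiconcavity on a ball around the point.

\subsection{Interior Balls and a Robust Minimum Time}
An \emph{arrival} is a triple $(x,\mu,t)$ with $t\le\bt+2$ and $y:=\Psi^\mu_t(x)\in\K$. Given an arrival, choose an inner normal $\nu$ at $y$ and a control $a^*\in A$ maximizing $\nu\cdot b(y,a)$. Set
\[
H=\nu\cdot b(y,a^*),\qquad p=D\Psi^\mu_t(x)^{\mathsf T}\nu .
\]
The \emph{prolongation} $\hat\mu$ is the control equal to $\mu$ on $[0,t)$ and to $a^*$ afterwards. The number $H$ need not be positive. The following lemma is a form of the sphere condition used in \cite{CN10,CN11}. It does not require $\mu$ to be optimal.

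\begin{lemma}\label{le:ball}
There is $C_0\ge1$ such that, for every arrival, $1/C_0\le|p|\le C_0$ and, for all $w\in\R^d$ and $s\ge-t$,
\begin{equation}\label{eq:ball}
p\cdot w+Hs\ge C_0(|w|^2+s^2)\quad\Longrightarrow\quad\Psi^{\hat\mu}_{t+s}(x+w)\in\K .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $|p|$ follow from \eqref{eq:flow}. Let $u=\Psi^{\hat\mu}_{t+s}(x+w)-y$. Between the times $t$ and $t+s$, the trajectory from $x+w$ stays within $C(|w|+|s|)$ of $y$. Thus $|u|\le C(|w|+|s|)$ and
\[
u=D\Psi^\mu_t(x)w+\int_t^{t+s}b(y,\hat\mu_{t'})\,dt'+O(|w|^2+s^2).
\]
The scalar product of $\nu$ with the integral equals $Hs$ if $s\ge0$. If $s<0$, it is at least $Hs$, because $\nu\cdot b(y,\mu_{t'})\le H$. Hence $\nu\cdot u-|u|^2/r\ge p\cdot w+Hs-C(|w|^2+s^2)$, and \eqref{eq:normal} applies.
\end{proof}

For $\rho\ge0$, consider the time needed to bring a whole ball into the target with a single control:
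\[
T_\rho(x)=\inf\{t\ge0\mid\Psi^\mu_t(\bB(x,\rho))\subset\K\text{ for some }\mu\}.
\]
As for $T=T_0$, the infimum is attained when finite, and the sublevel sets are compact. The proof of the next lemma uses Kneser's inequality \cite{Kne51}. Interior balls and perimeter bounds for reachable sets go back to \cite{CF06,ACM05}.

\begin{lemma}\label{le:vol}
Let $r_0=1/(2C_0^2)$ and $t^*=\bt+1$. For $0\le t\le t^*$, the set $\Rc_t$ is a union of closed balls of radius $r_0$. For $0<\rho\le1$,
\begin{equation}\label{eq:vol}
|(\Rc_t+\bB_\rho)\setminus\Rc_t|\le C\rho,\qquad |\Rc_t\setminus\{T_\rho\le t\}|\le C\rho ,
\end{equation}
and
\begin{equation}\label{eq:robust}
\int_{\R^d}\big(\min\{T_\rho,t^*\}-\min\{T,t^*\}\big)\,dx\le C\rho .
\end{equation}
\end{lemma}

\begin{proof}
The set $\{w\mid p\cdot w\ge C_0|w|^2\}$ is a closed ball which contains $0$ and has radius $|p|/(2C_0)\ge r_0$. So \eqref{eq:ball} with $s=0$ gives $\Rc_t=Z+\bB_{r_0}$, where $Z=\{T_{r_0}\le t\}$. Moreover $Z+\bB_{r_0-\rho}\subset\{T_\rho\le t\}$ for $\rho<r_0$.

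The function $s\mapsto s^{-d}|Z+\bB_s|$ is nonincreasing. If $Z$ is finite, this holds separately in each Voronoi cell, since the cell is star-shaped about its center. The general case follows by approximation with finite subsets. As $|\Rc_t|\le C$, we obtain \eqref{eq:vol}, the second inequality being trivial for $\rho\ge r_0$. Integrating that inequality over $t\in[0,t^*]$ gives \eqref{eq:robust}.
\end{proof}

For a finite nonnegative measure $m$ on $\R^d$, let $\Mx m(x)=\sup_{s>0}m(B(x,s))/|B(x,s)|$. We shall use the Hardy--Littlewood inequality $|\{\Mx m>\beta\}|\le C_d\,m(\R^d)/\beta$.

\begin{proposition}\label{pr:slope}
For every $L>0$, we have $|\{0<T\le\bt+1,\ \ell>L\}|\le C/L$.
\end{proposition}

\begin{proof}
We may assume that $L$ is large. Let $u=\min\{T,t^*\}$, so that $t^*-u$ is integrable. We have $T(x+w)\le T_{|w|}(x)$, and $u(\cdot+w)-u$ has integral zero. So \eqref{eq:robust} gives $\|u(\cdot+w)-u\|_{L^1}\le C|w|$ for $|w|\le1$. Hence the distributional gradient of $u$ is a measure, whose total variation $m$ has mass at most $C$. Summing the Poincar\'e inequality for functions of bounded variation \cite{AFP00} over dyadic balls, we get at every Lebesgue point $x$ of $u$
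\[
\frac1{|B(x,s)|}\int_{B(x,s)}|u-u(x)|\le Cs\,\Mx m(x)\qquad\text{for all }s>0 .
\]
Let $x$ be such a point, with $0<T(x)\le t^*$. Let $T(x')<T(x)$ and $s=|x-x'|$. If $s\ge r_0$, then $T(x)-T(x')\le t^*s/r_0$. If $s<r_0$, then by Lemma~\ref{le:vol} the point $x'$ lies in a closed ball of radius $s$ on which $T\le T(x')$. This ball is contained in $\bB(x,3s)$, so that
\[
T(x)-T(x')\le\frac{3^d}{|B(x,3s)|}\int_{B(x,3s)}|u-u(x)|\le Cs\,\Mx m(x).
\]
Thus $\ell\le\max\{C,1/T,C\,\Mx m\}$ almost everywhere in $\{0<T\le t^*\}$. Finally, $\{0<T<1/L\}$ is contained in $(\K+\bB_{M/L})\setminus\K$, which has measure at most $C/L$ by \eqref{eq:vol} with $t=0$.
\end{proof}

\subsection{Semiconcavity Near a Point of Finite Slope}
Let us fix the constants
\[
\kappa=8C_0^2,\qquad c_1=\frac1{8\kappa^2},\qquad C_1=5\kappa^3,\qquad\text{and put}\qquad s_L=\frac1{2\kappa L}.
\]
The next lemma replaces Petrov's condition. Near a point of finite slope, every almost optimal trajectory ends at a place where the target can be entered transversally.

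\begin{lemma}\label{le:trans}
Let $0<T(x_0)\le\bt+1$ and $\ell(x_0)\le L$. Let $(x,\mu,t)$ be an arrival with
\[
|x-x_0|\le c_1L^{-2},\qquad t\le T(x_0)+c_1L^{-1}.
\]
Then $t\ge1/(2L)$, and there is $q\in\R^d$ with $|q|\le\kappa L$ such that the function $\phi(w)=q\cdot w+C_1L^3|w|^2$ satisfies, for all $|w|\le c_1L^{-2}$,
\begin{equation}\label{eq:phi}
|\phi(w)|\le2\kappa L|w|\le s_L/2,\qquad\text{and}\qquad
\Psi^{\hat\mu}_{t+s}(x+w)\in\K\ \text{ for all }s\in[\phi(w),s_L].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:slope}, $t\ge T(x)\ge T(x_0)-c_1/L\ge1/(2L)\ge s_L$.

We claim that $H>1/(8C_0L)$. Take $s=-s_L$ and $w=\frac{s_L}{4L}\frac p{|p|}$. Then
\[
p\cdot w+Hs-C_0(|w|^2+s^2)\ge s_L\Big(\frac1{4C_0L}-H-2C_0s_L\Big)=s_L\Big(\frac1{8C_0L}-H\Big).
\]
Note that $c_1/L\le s_L/4$. If the claim were false, \eqref{eq:ball} would give $T(x+w)\le t-s_L\le T(x_0)-\frac34s_L$. But \eqref{eq:slope} gives $T(x+w)\ge T(x_0)-L(|x-x_0|+|w|)\ge T(x_0)-\frac12s_L$. This proves the claim.

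Set $q=-p/H$. Both $|q|$ and $C_0/H$ are at most $\kappa L$. Thus the hypothesis of \eqref{eq:ball} holds as soon as
\[
g(s):=s-q\cdot w-\kappa L(|w|^2+s^2)\ge0 .
\]
Let $|w|\le c_1L^{-2}$. Then $C_1L^3|w|\le\kappa L$, which gives the bounds on $|\phi(w)|$. Therefore
\[
g(\phi(w))\ge(5\kappa^3L^3-\kappa L-4\kappa^3L^3)|w|^2\ge0 .
\]
Since $g$ is increasing on $(-\infty,s_L]$ and $\phi(w)\ge-t$, we obtain \eqref{eq:phi}.
\end{proof}

\begin{proposition}\label{pr:local}
Let $0<T(x_0)\le\bt+1$, $\ell(x_0)\le L$ and $\varrho_L=c_1/(2\kappa L^2)$. On $B(x_0,\varrho_L)$, the function $T$ is finite, at least $1/(2L)$ and $2\kappa L$-Lipschitz, and $T-C_1L^3|\cdot-x_0|^2$ is concave. On $B(x_0,\varrho_L/2)$, we have $\ell\le3\kappa L$.
\end{proposition}

\begin{proof}
Lemma~\ref{le:trans}, for an optimal arrival from $x_0$, gives $T(x)\le T(x_0)+2\kappa L\varrho_L=T(x_0)+c_1/L$ for all $x\in B(x_0,\varrho_L)$. So the lemma also applies to an optimal arrival from $x$. It yields $T(x)\ge1/(2L)$ and a vector $q_x$ such that
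\[
T(x')\le T(x)+q_x\cdot(x'-x)+C_1L^3|x'-x|^2\le T(x)+2\kappa L|x'-x|
\]
for all $x'\in B(x_0,\varrho_L)$. This gives the Lipschitz bound. It also shows that $T-C_1L^3|\cdot-x_0|^2$ is touched from above by an affine function at each point of the ball, so it is concave.

Now let $x\in B(x_0,\varrho_L/2)$ and $x'\notin B(x_0,\varrho_L)$. Then $|x-x_0|\le|x'-x|$, and
\[
T(x')\ge T(x_0)-2L|x'-x|\ge T(x)-(2\kappa+2)L|x'-x| .
\]
Hence $\ell(x)\le3\kappa L$.
\end{proof}

\subsection{A Quantitative Alexandrov Theorem}
For $x\in\G$, let $\Lambda(x)$ be the infimum of the numbers $\beta\ge\ell(x)^3$ for which there is $p_x\in\R^d$ with
\begin{equation}\label{eq:Lambda}
T(x+w)\ge T(x)+p_x\cdot w-\beta|w|^2\qquad\text{for all }w\in\R^d .
\end{equation}
We put $\Lambda(x)=\infty$ if there is no such number, or if $x\notin\G$. Suppose that $\Lambda(x)<\infty$. By Lemma~\ref{le:trans}, $T$ is also touched from above at $x$ by a paraboloid. So $T$ is differentiable at $x$, $p_x=\nabla T(x)$, $|p_x|\le\ell(x)$, and \eqref{eq:Lambda} holds with $\beta=\Lambda(x)$. If in addition $T(x)\le\bt$, then
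\[
|T(x+w)-T(x)-\nabla T(x)\cdot w|\le C_1\Lambda(x)|w|^2\qquad\text{for }|w|\le c_1\Lambda(x)^{-2/3}.
\]
To estimate $\Lambda$ we need the following classical fact, whose proof we recall.

\begin{lemma}\label{le:concave}
Let $u$ be concave and $G$-Lipschitz on $B(x_0,\varrho)$, and let $\beta>0$. For all $x\in B(x_0,\varrho/2)$ outside a set of measure at most $C_dG\varrho^{d-1}/\beta$, there is $p$ with $|p|\le G$ and $u(x')\ge u(x)+p\cdot(x'-x)-\beta|x'-x|^2$ for all $x'\in B(x_0,\varrho)$.
\end{lemma}

\begin{proof}
Extend $u$ to a concave $G$-Lipschitz function on $\R^d$. Let $m$ be the restriction of the nonnegative measure $-\Delta u$ to $B(x_0,4\varrho)$. Its mass is at most $C_dG\varrho^{d-1}$. For a supergradient $p$ at $x$, the function $g(w)=u(x)+p\cdot w-u(x+w)$ is convex and nonnegative, and $g(0)=0$. By Green's formula, its mean on the sphere of radius $s\le3\varrho$ is at most $s^2\,\Mx m(x)/(2d)$. By convexity, $g(w)$ is at most the mean of $g$ on $B(w,|w|)$, hence at most $2^d$ times its mean on $B(0,2|w|)$. So $g(w)\le C_d|w|^2\,\Mx m(x)$ for $|w|\le3\varrho/2$. We conclude by the Hardy--Littlewood inequality.
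\end{proof}

\begin{theorem}[Regularity without controllability]\label{th:reg}
Suppose that Assumption~\ref{as:data} holds. The set $\G$ is open and has full measure in $\{0<T<\infty\}$, and $T$ is locally semiconcave on $\G$. Moreover, for all $\beta>0$,
\begin{equation}\label{eq:weak}
|\{x\mid 0<T(x)\le\bt,\ \Lambda(x)>\beta\}|\le C\beta^{-1/3}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\bt$ is arbitrary, the first assertions follow from Propositions~\ref{pr:slope} and~\ref{pr:local}.

For $L=2^j$, $j\ge0$, let $S_L=\{0<T\le\bt,\ L/2<\ell\le L\}$ and $\varrho=\varrho_L$. Choose a maximal family $x_1,\dots,x_n\in S_L$ with mutual distances at least $\varrho/2$. The balls $B(x_i,\varrho/2)$ cover $S_L$, and the balls $B(x_i,\varrho/4)$ are disjoint. If $x\in B(x_i,\varrho/4)$, then $0<T(x)\le\bt+1$, and $\ell(x)>L/(6\kappa)$. Indeed, otherwise Proposition~\ref{pr:local}, centered at $x$, would give $\ell(x_i)\le3\kappa\ell(x)\le L/2$. By Proposition~\ref{pr:slope}, we deduce that
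\[
n\varrho^d\le C/L .
\]

Apply Lemma~\ref{le:concave} to $T-C_1L^3|\cdot-x_i|^2$ on $B(x_i,\varrho)$, with $G=CL$, and add back the convex quadratic term. For $x\in B(x_i,\varrho/2)$ outside a set of measure at most $CL\varrho^{d-1}/\beta\le CL^3\varrho^d/\beta$, we obtain $p_x$ with $|p_x|\le CL$ such that the inequality in \eqref{eq:Lambda} holds whenever $x+w\in B(x_i,\varrho)$. For the other $w$ we have $|w|\ge\varrho/2$. Since $\ell(x)\le3\kappa L$, they satisfy
\[
T(x+w)-T(x)-p_x\cdot w\ge-CL|w|\ge-CL^3|w|^2 .
\]
Hence there is a constant $C'$ such that $\Lambda(x)\le\beta$ at these points $x$ when $\beta\ge C'L^3$. Summing over $i$, we get
\[
|S_L\cap\{\Lambda>\beta\}|\le CL^2/\beta\qquad\text{if }C'L^3\le\beta .
\]
The sum of these bounds over the dyadic $L$ concerned is at most $C\beta^{-1/3}$. The remaining points of $\{0<T\le\bt\}$ satisfy $\ell>\frac12(\beta/C')^{1/3}$, and Proposition~\ref{pr:slope} applies to them.
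\end{proof}

\begin{remark}
The exponent $1/3$ is optimal for an estimate whose constant depends only on $d,M,r,\operatorname{diam}\K,\bt$. Let $d=2$, $b\equiv(1,0)$ and $g(s)=\eta s+\frac12\eta^2\sin(s/\eta)$, with $\eta$ small. Let $\K$ be the union of the unit discs tangent from above to the graph of $-g$ at the abscissae in $[0,1]$. They lie above the whole graph, because $|g''|\le1/2$. For $x_1\in[-2,-1]$ and $x_2=-g(s)$ with $0<s<1$, we have $T(x)=s-x_1$. So $\partial_{22}T=-g''(s)/g'(s)^3\le-c\eta^{-3}$ on a set of area at least $c\eta$.
\end{remark}

\begin{remark}\label{rk:ordinary}
Let $x\in\G$ and let $\mu$ be optimal. By \eqref{eq:phi}, the point $\Psi^{\hat\mu}_{T(x)+s}(x)$ is interior to $\K$ for all small $s>0$. Relaxed trajectories are uniform limits of ordinary ones \cite{War72}. So the minimum time defined with ordinary controls coincides with $T$ on $\G$. It also does on $\K$ and on $\{T=\infty\}$, hence almost everywhere.
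\end{remark}

\section{Convergence of the Full Discretization, Application to Restricted Grids and to the Synthesis of Controls}\label{sec:conv}

Assumptions~\ref{as:data} and~\ref{as:scheme} are in force in this section.

\subsection{The Controlled Markov Chain and Its Initial Point Process}
Fix $x\in\R^d$ and let $\xi_0=x^h$. A \emph{strategy} draws the control $a_k$ from a finitely supported law, which depends on the history $(\xi_0,a_0,\dots,a_{k-1},\xi_k)$. The next state $\xi_{k+1}$ is then drawn from $\lambda(\xi_k,a_k,\cdot)$. Let $\F_k$ be the $\sigma$-field generated by this history, and let $\E_k$ be the conditional expectation given $\F_k$. There are finitely many possible histories of each length, so no question of measurability arises. Put
\[
\tau_k=\tau(\xi_k,a_k),\qquad t_k=\sum_{j<k}\tau_j,\qquad N=\inf\{k\mid\xi_k\in\K\},\qquad N_\Oc=\inf\{k\mid\xi_k\notin\Oc\cup\K\}.
\]
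Equation \eqref{eq:scheme} is the dynamic programming equation of a discounted Markov decision problem \cite{KD01}, and
\begin{equation}\label{eq:mdp}
1-z^h_\Oc(x)=\sup_{\text{strategies}}\E\Big[\one_{N<N_\Oc}\prod_{k<N}(1-\tau_k)\Big].
\end{equation}
In particular $z^h_\Oc\ge z^h$. Since $\tau_k\le Mh\le1/2$, we also have
\begin{equation}\label{eq:disc}
e^{-(1+Mh)t_n}\le\prod_{k<n}(1-\tau_k)\le e^{-t_n}.
\end{equation}

\begin{definition}
A \emph{companion} of a strategy is a random relaxed control $\mu$ such that, for every $k$, the restriction of $\mu$ to $[0,t_k)$ is $\F_k$-measurable and
\begin{equation}\label{eq:comp}
\Big|\E_k\Big[\tau_k\,b(\xi_k,a_k)-\int_{t_k}^{t_{k+1}}b(\xi_k,\mu_s)\,ds\Big]\Big|\le h\,\E_k\tau_k .
\end{equation}
The associated \emph{initial point process} $(\zeta_k)$ is defined by
\begin{equation}\label{eq:zeta}
\Psi^\mu_{t_k}(x+\zeta_k)=\xi_k .
\end{equation}
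\end{definition}

Every strategy has a \emph{natural companion}, equal to $a_k$ on $[t_k,t_{k+1})$. The next lemma goes in the other direction. It is the reason why we need no regularity of the optimal controls.

\begin{lemma}\label{le:real}
Every deterministic relaxed control $\mu$ is a companion of some strategy.
\end{lemma}

\begin{proof}
Given $\xi_k=y$ and $t_k=t$, consider the vectors
\[
g(a)=\int_t^{t+\tau(y,a)}\big(b(y,a)-b(y,\mu_s)\big)\,ds,\qquad a\in A .
\]
For any $u\in\R^d$, a control $a$ minimizing $u\cdot b(y,a)$ satisfies $u\cdot g(a)\le0$. By the separation theorem, $0$ lies in the closed convex hull of $g(A)$. So some finite convex combination of these vectors has norm at most $h\tau_{\min}$. We use its coefficients as the law of $a_k$.
\end{proof}

Transporting errors by the flow, as in \eqref{eq:zeta}, is the nonlinear variation of constants of Alekseev and Gr\"obner. Martingale estimates for the numerical diffusion of upwind schemes appear in \cite{DL11}. What matters here is that $\zeta_k$ is adapted, and that the following bounds are uniform over all strategies.

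\begin{lemma}\label{le:pull}
Consider a strategy with a companion, and a stopping time $\sigma$ with $t_\sigma\le\bt+2$. Then $|\zeta_{k+1}-\zeta_k|\le Ch$ for $k<\sigma$, and
\begin{gather}
|\E\zeta_\sigma|\le Ch,\qquad \E|\zeta_\sigma|^2\le Ch,\label{eq:mom}\\
\Pro\Big(\max_{k\le\sigma}|\zeta_k|\ge\rho\Big)\le C\exp\Big(-c\,\frac{\min\{\rho^2,\rho\}}h\Big)\qquad\text{for all }\rho>0 .\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
The stopping time is bounded, because $\tau_{\min}>0$. We work on the event $\{k<\sigma\}$. Put $\omega_k=\Psi^\mu_{t_k}(x+\zeta_{k+1})-\xi_k$. The trajectory $s\mapsto\Psi^\mu_s(x+\zeta_{k+1})$ is at $\xi_{k+1}$ at time $t_{k+1}$, so it stays within $Ch$ of $\xi_k$ on $[t_k,t_{k+1}]$. Therefore $|\omega_k|\le|\xi_{k+1}-\xi_k|+M\tau_k$, and
\[
\omega_k=\xi_{k+1}-\xi_k-\int_{t_k}^{t_{k+1}}b(\xi_k,\mu_s)\,ds+O(h\tau_k).
\]
Assumption~\ref{as:scheme} and \eqref{eq:comp} give $|\omega_k|\le Ch$ and $|\E_k\omega_k|+\E_k|\omega_k|^2\le Ch\,\E_k\tau_k$.

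The map $\Phi_k=(\Psi^\mu_{t_k})^{-1}$ is $\F_k$-measurable. By \eqref{eq:flow}, the increment $\Delta_k=\zeta_{k+1}-\zeta_k$ satisfies
\[
\Delta_k=\Phi_k(\xi_k+\omega_k)-\Phi_k(\xi_k)=D\Phi_k(\xi_k)\,\omega_k+O(|\omega_k|^2),\qquad|\Delta_k|\le C_\Psi|\omega_k| .
\]
Hence
\begin{equation}\label{eq:incr}
|\Delta_k|\le Ch,\qquad |\E_k\Delta_k|+\E_k|\Delta_k|^2\le Ch\,\E_k\tau_k .
\end{equation}
Since $|\zeta_0|\le Mh$ and $\E\sum_{k<\sigma}\E_k\tau_k=\E t_\sigma\le\bt+2$, we get $|\E\zeta_\sigma|\le Ch$.

Let $u$ be a unit vector and $0<\theta\le\theta_0/h$. Set $U=\theta\,u\cdot\Delta_k$ and $V=C'h(\theta+\theta^2)\tau_k$. By \eqref{eq:incr}, we can fix the constant $C'$ so that $\E_k[U+2U^2]\le\frac12\E_kV$, and then the constant $\theta_0$ so that $|U|\le1$ and $V\le1/4$. We use the elementary inequality
\begin{equation}\label{eq:elem}
e^{U-V}\le1+(U-V)+(U-V)^2\le1+U+2U^2-V/2\qquad(|U|\le1,\ 0\le V\le1/4).
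\end{equation}
It shows that $\exp(\theta\,u\cdot\zeta_k-C'h(\theta+\theta^2)t_k)$, stopped at $\sigma$, is a supermartingale. By the maximal inequality, and because $h\theta\le\theta_0$,
\[
\Pro\Big(\max_{k\le\sigma}u\cdot\zeta_k\ge\rho/\sqrt d\Big)\le C\exp\big(-\theta\rho/\sqrt d+Ch\theta^2\big).
\]
Take $\theta=c\min\{\rho,1\}/h$ with $c$ small, and sum over the $2d$ signed coordinate vectors $u$. This proves \eqref{eq:tail}. Integrating \eqref{eq:tail} gives $\E|\zeta_\sigma|^2\le Ch$.
\end{proof}

From now on we put
\[
\rho_h=C_2\sqrt{h\log(1/h)},
\]
where $C_2$ is so large that $\rho_h\ge C_\Psi M^2h$ and that, in the situation of Lemma~\ref{le:pull},
\begin{equation}\label{eq:rhoh}
\Pro\Big(\max_{k\le\sigma}|\zeta_k|>\rho_h\Big)\le Ch .
\end{equation}
This follows from \eqref{eq:tail} if $\rho_h\le1$, and it is trivial otherwise, since then $h\ge c$.

\subsection{Error Bounds in Each Direction}
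We begin by showing that no strategy can gain more than $O(h)$ from the noise.

\begin{proposition}\label{pr:lower}
If $0<T(x)\le\bt$ and $\Lambda(x)<\infty$, then $v(x)-z^h(x)\le C\Lambda(x)h$.
\end{proposition}

\begin{proof}
Write $\Lambda=\Lambda(x)$ and $\psi(w)=p_x\cdot w-\Lambda|w|^2$. Since $|p_x|^2\le\Lambda$, we have $\psi\le1/4$. Consider any strategy, with its natural companion. Let $\sigma$ be the first $k$ such that $\xi_k\in\K$ or $t_k\ge T(x)+1$. Put $\zeta=\zeta_\sigma$ and
\begin{equation}\label{eq:D}
D=t_\sigma-T(x)-\psi(\zeta).
\end{equation}
If $\xi_\sigma\in\K$, then $t_\sigma\ge T(x+\zeta)$ by \eqref{eq:zeta}, so $D\ge0$ by \eqref{eq:Lambda}. Otherwise $t_\sigma\ge T(x)+1$, and again $D\ge0$.

We claim that, with $c=\frac12e^{-\bt-2}$,
\[
e^{-t_\sigma}+c\min\{D,1\}\le e^{-T(x)}(1-p_x\cdot\zeta)+C\Lambda|\zeta|^2 .
\]
If $\Lambda|\zeta|^2>1$, this holds because the left-hand side is at most $2$ and $|p_x\cdot\zeta|\le\Lambda|\zeta|^2$. If $\Lambda|\zeta|^2\le1$, then $|\psi(\zeta)|\le2\sqrt\Lambda\,|\zeta|\le2$. As $e^{-D}\le1-\frac12\min\{D,1\}$, the left-hand side is at most $e^{-T(x)}e^{-\psi(\zeta)}$, and we use $e^{-\psi}\le1-\psi+C\psi^2$. This proves the claim.

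Taking expectations and using \eqref{eq:mom}, we obtain
\begin{equation}\label{eq:lower}
\E e^{-t_\sigma}+c\,\E\min\{D,1\}\le e^{-T(x)}+C\Lambda h .
\end{equation}
By \eqref{eq:disc}, the random variable in \eqref{eq:mdp} is at most $e^{-t_\sigma}$. So $1-z^h(x)\le1-v(x)+C\Lambda h$.
\end{proof}

In the other direction, the danger is that the noise makes the chain miss the target, after which it may be unable to return. We give two bounds. The first is used when the noise is smaller than the scale $L^{-2}$ of Lemma~\ref{le:trans}.

\begin{proposition}\label{pr:upper}
There is a constant $C_3$ with the following property. Let $0<T(x)\le\bt$, $\ell(x)\le L$ and $\rho_h\le c_1L^{-2}$. Suppose that $\Oc$ contains all points within distance $C_3L\rho_h$ of some optimal relaxed trajectory from $x$ to $\K$. Then $z^h_\Oc(x)-v(x)\le CL^3h$.
\end{proposition}

\begin{proof}
Let $(x,\mu,t)$, with $t=T(x)$, be the corresponding arrival, and let $q$ and $\phi$ be given by Lemma~\ref{le:trans} with $x_0=x$. By Lemma~\ref{le:real}, there is a strategy with companion $\hat\mu$. Let $\sigma$ be the first $k$ such that $\xi_k\in\K$ or $|\zeta_k|>\rho_h$.

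Suppose that $k<\sigma$ and $t_k\le t+s_L$. Since $\Psi^{\hat\mu}_{t_k}(x+\zeta_k)=\xi_k\notin\K$, property \eqref{eq:phi} forces
\begin{equation}\label{eq:before}
t_k<t+\phi(\zeta_k)\le t+2\kappa L\rho_h\le t+s_L/2 .
\end{equation}
As $Mh\le\rho_h\le s_L/2$, we get $t_{k+1}\le t+s_L$. By induction, \eqref{eq:before} holds for all $k<\sigma$. In particular $\sigma$ is finite, $t_\sigma\le t+s_L$, and Lemma~\ref{le:pull} applies. For $k<\sigma$, the node $\xi_k$ is within $C_\Psi\rho_h$ of $\Psi^{\hat\mu}_{t_k}(x)$. By \eqref{eq:before}, the latter point is within $2M\kappa L\rho_h$ of the optimal trajectory. So $\xi_k\in\Oc$, if we take $C_3=C_\Psi+2M\kappa$.

Let $\Omega$ be the event $\{|\zeta_\sigma|\le\rho_h\}$. On $\Omega$ we have $\sigma=N<N_\Oc$, and
\[
t_\sigma\le t+\phi(\zeta_\sigma)+CLh .
\]
For $\sigma\ge1$, this follows from \eqref{eq:before} with $k=\sigma-1$, since $\phi$ is $CL$-Lipschitz on $\bB_{\rho_h}$. For $\sigma=0$, it follows from $|\phi(\zeta_0)|\le t$. Now \eqref{eq:mdp}, \eqref{eq:disc} and $e^{-s}\ge1-s$ give
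\[
1-z^h_\Oc(x)\ge e^{-t}\,\E\big[\one_\Omega\big(1-q\cdot\zeta_\sigma-C_1L^3|\zeta_\sigma|^2-CLh\big)\big].
\]
We have $\Pro(\Omega^c)\le Ch$ by \eqref{eq:rhoh}. By \eqref{eq:mom} and the Cauchy--Schwarz inequality,
\[
|\E[\one_\Omega\zeta_\sigma]|\le|\E\zeta_\sigma|+\big(\Pro(\Omega^c)\,\E|\zeta_\sigma|^2\big)^{1/2}\le Ch .
\]
Hence $1-z^h_\Oc(x)\ge e^{-t}-CL^3h$.
\end{proof}

On coarser grids it is better to give up optimality and to keep a safety margin.

\begin{proposition}\label{pr:margin}
If $T_{2\rho_h}(x)\le\bt+1$, then $z^h(x)-v(x)\le T_{2\rho_h}(x)-T(x)+Ch$.
\end{proposition}

\begin{proof}
Let $t=T_{2\rho_h}(x)$, and choose $\mu$ such that $\Psi^\mu_t(\bB(x,2\rho_h))\subset\K$. Take a strategy with companion $\mu$, and let $\sigma$ be the first $k$ with $t_k\ge t$. Since $t_\sigma-t\le Mh$, the point $(\Psi^\mu_t)^{-1}(\xi_\sigma)$ is within $C_\Psi M^2h\le\rho_h$ of $x+\zeta_\sigma$. Thus $\xi_\sigma\in\K$ whenever $|\zeta_\sigma|\le\rho_h$. By \eqref{eq:mdp}, \eqref{eq:disc} and \eqref{eq:rhoh}, we get $1-z^h(x)\ge e^{-t}-Ch$. Finally, $e^{-T(x)}-e^{-t}\le t-T(x)$.
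\end{proof}

\subsection{Order $1$ Convergence Rate Almost Everywhere}
Since $z^h_\Oc\ge z^h$ and $\ell^3\le\Lambda$, Propositions~\ref{pr:lower} and~\ref{pr:upper} give the following pointwise result. By Theorem~\ref{th:reg}, it applies to almost every $x$ with $0<T(x)\le\bt$.

\begin{theorem}\label{th:point}
Suppose that Assumptions~\ref{as:data} and~\ref{as:scheme} hold. Let $0<T(x)\le\bt$ and $\Lambda(x)<\infty$, and let $h$ be so small that $\rho_h\le c_1\ell(x)^{-2}$. For every set $\Oc$ containing all points within distance $C_3\ell(x)\rho_h$ of one optimal relaxed trajectory from $x$ to $\K$, we have
\[
|z^h_\Oc(x)-v(x)|\le C\Lambda(x)\,h .
\]
\end{theorem}

\begin{remark}
The constant does not depend on $\Oc$, whereas the one in \cite[Theorem 5.4]{AL24} blows up as the domain shrinks. On a uniform grid of step $h$, and for fixed $x$, the tube in Theorem~\ref{th:point} contains $O(h^{-(d+1)/2}(\log\frac1h)^{(d-1)/2})$ nodes. The exponent $(d+1)/2$ is the one expected in \cite{AGL23} for the multilevel fast marching method in typical smooth cases. We do not claim that this algorithm finds such a tube.
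\end{remark}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:data} holds, and let $\bt\ge1$. There is a constant $C$, depending only on $d,M,r,\operatorname{diam}\K,\bt$, with the following property. For every $\delta\in(0,1/2]$ there is a set $E_\delta\subset\R^d$, with $|E_\delta|\le\delta$, such that for every $h\le1/(2M)$, every scheme satisfying Assumption~\ref{as:scheme} and every $x\notin E_\delta$:
\begin{enumerate}
\item if $T(x)\le\bt$, then $|z^h(x)-v(x)|\le C\delta^{-3}\log(1/\delta)\,h$;
\item if $\bt<T(x)\le\infty$, then $z^h(x)\ge1-e^{-\bt}-C\delta^{-2}h$.
\end{enumerate}
In particular, $z^h(x)-v(x)=O(h)$ for almost every $x$ with $T(x)<\infty$.
\end{theorem}

\begin{proof}
Let $L\ge2$, and let $\mathcal D$ be the set of the numbers $2^jc_1L^{-2}$ with $j\ge0$ an integer. Consider
\begin{align*}
E^1&=\{0<T\le\bt,\ \Lambda>L^3\},\\
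E^2&=\{T\le\bt,\ T_\rho-T>L^3\rho^2\text{ for some }\rho\in\mathcal D\text{ with }L^3\rho^2\le1\},\\
E^3&=\big(\K\setminus\{T_{1/L}=0\}\big)\cup\big((\Rc_{\bt}+\bB_{1/L})\setminus\Rc_{\bt}\big).
\end{align*}
By \eqref{eq:weak} and \eqref{eq:vol}, we have $|E^1|+|E^3|\le C/L$. By \eqref{eq:robust} and Markov's inequality,
\[
|E^2|\le\sum_{\rho\in\mathcal D}\frac{C\rho}{L^3\rho^2}\le\frac CL .
\]
So the union of the three sets has measure at most $C_4/L$, with $C_4\ge1$. We take $L=C_4/\delta$ and let $E_\delta$ be this union. Let $x\notin E_\delta$.

\textbf{Case 1: $0<T(x)\le\bt$.} We have $\Lambda(x)\le L^3$ and $\ell(x)\le L$. Proposition~\ref{pr:lower} gives $v(x)-z^h(x)\le CL^3h$. If $\rho_h\le c_1L^{-2}$, Proposition~\ref{pr:upper} gives $z^h(x)-v(x)\le CL^3h$.

Suppose that $\rho_h>c_1L^{-2}$, and choose $\rho\in\mathcal D$ with $2\rho_h\le\rho\le4\rho_h$. Then
\[
z^h(x)-v(x)\le L^3\rho^2+Ch\le CL^3h\log(1/h).
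\]
The first inequality is trivial if $L^3\rho^2>1$. Otherwise it follows from Proposition~\ref{pr:margin}, since $T_{2\rho_h}(x)\le T_\rho(x)\le T(x)+L^3\rho^2\le\bt+1$. Moreover $c_1L^{-2}<\rho_h\le Ch^{1/4}$, so $\log(1/h)\le C\log L$. This proves (i) in this case.

\textbf{Case 2: $x\in\K$.} Here $v(x)=0$ and $\bB(x,1/L)\subset\K$. If $Mh\le1/L$, then $z^h(x)=0$. Otherwise $z^h(x)\le1\le MLh$.

\textbf{Case 3: $T(x)>\bt$.} The distance from $x$ to $\Rc_{\bt}$ exceeds $1/L$. Consider any strategy with its natural companion, and let $\sigma$ be the first $k$ such that $\xi_k\in\K$ or $t_k\ge\bt$. If $t_\sigma<\bt$, then $x+\zeta_\sigma\in\Rc_{\bt}$, so $|\zeta_\sigma|>1/L$. By \eqref{eq:mom}, this has probability at most $CL^2h$. Hence $\E e^{-t_\sigma}\le e^{-\bt}+CL^2h$, and (ii) follows from \eqref{eq:mdp} and \eqref{eq:disc}.

The last assertion follows by letting $\delta\to0$ and $\bt\to\infty$ along sequences.
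\end{proof}

\subsection{Application: Synthesis of Controls With a Loss of Order $1$}
At each node outside $\K$, choose a control which attains the infimum in the equation for $z^h$ up to $h\tau_{\min}$. Simulate the chain from $x^h$ with this feedback. Let $\alpha$ be the ordinary control equal to $a_k$ on $[t_k,t_{k+1})$ for $k<N$. If $N<\infty$, let $\alpha$ be constant after $t_N$, equal to a maximizer of $\nu\cdot b(\xi_N,a)$ for an inner normal $\nu$ at $\xi_N$. We apply $\alpha$ to the continuous system, and we denote by
\[
\vartheta=\inf\{t\ge0\mid\Psi^\alpha_t(x)\in\K\}\in[0,\infty]
\]
the resulting arrival time. This construction uses only the data and the discrete solution.

\begin{theorem}\label{th:synth}
Suppose that Assumptions~\ref{as:data} and~\ref{as:scheme} hold. If $0<T(x)\le\bt$, $\Lambda(x)<\infty$ and $\rho_h\le c_1\ell(x)^{-2}$, then
\[
v(x)\le\E\big[1-e^{-\vartheta}\big]\le v(x)+C\ell(x)\Lambda(x)\,h .
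\]
\end{theorem}

\begin{proof}
The first inequality holds because $\vartheta\ge T(x)$. Put $L=\ell(x)$, and use the notation $\Lambda,\psi,\sigma,\zeta,D$ of the proof of Proposition~\ref{pr:lower} for our feedback. The operator of this feedback is a contraction of ratio $1-\tau_{\min}$, so its expected payoff in \eqref{eq:mdp} is at least $1-z^h(x)-h$. By Proposition~\ref{pr:upper}, it follows that $\E e^{-t_\sigma}\ge e^{-T(x)}-C\Lambda h$. Then \eqref{eq:lower} gives $\E\min\{D,1\}\le C\Lambda h$. By this bound, \eqref{eq:mom} and Markov's inequality, the event
\[
\Omega=\{|\zeta|\le c_1/(2L^2),\ D\le c_1/(2L)\}
\]
satisfies $\Pro(\Omega^c)\le CL^4h+CL\Lambda h\le CL\Lambda h$.

On $\Omega$ we have $t_\sigma\le T(x)+L|\zeta|+D\le T(x)+c_1/L$, so $\sigma=N$. Lemma~\ref{le:trans}, with $x_0=x$, applies to the arrival $(x+\zeta,\alpha,t_N)$, whose prolongation is $\alpha$ itself. Using \eqref{eq:phi} with $w=-\zeta$ and with $w=\zeta$, and then \eqref{eq:Lambda}, we get
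\[
\vartheta\le t_N+\phi(-\zeta),\qquad T(x)+\psi(2\zeta)\le T(x+2\zeta)\le t_N+\phi(\zeta).
\]
Add these inequalities and substitute $t_N$ from \eqref{eq:D}. The terms linear in $\zeta$ cancel, and
\[
\vartheta\le T(x)+2D+2\Lambda|\zeta|^2+2C_1L^3|\zeta|^2\qquad\text{on }\Omega .
\]
Therefore $\E[1-e^{-\vartheta}]-v(x)\le\Pro(\Omega^c)+\E[\one_\Omega(\vartheta-T(x))]\le CL\Lambda h$.
\end{proof}

\section{Optimality of the Error Estimates}\label{sec:opt}

In this section $d=2$, points are written $x=(x_1,x_2)$, and $c,C$ denote absolute constants.

\subsection{The Size of the Exceptional Set and the Interior Ball Condition}
Fix a smooth function $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,-4]$ and to $0$ on $[-3,\infty)$. For $0<\eta\le1$ and $a\in A=\{0,1\}$, let
\begin{equation}\label{eq:ex}
b(x,a)=\Big(1-\tfrac12a\chi(x_1),\ \tfrac12\eta\,a\chi(x_1)\Big).
\end{equation}
The system can gain height, at the price of a delay, only while $x_1<-3$. We use the square grid $X^h=\{h(i,j)\mid i,j\in\mathbb Z,\ i+j\text{ even}\}$, the time step $\tau=h$, and linear interpolation at $x+hb(x,a)$ on the triangle with vertices $x$ and $x+h(1,\pm1)$. The weights are $1-b_1$ and $(b_1\pm b_2)/2$. Assumptions~\ref{as:data}(i) and~\ref{as:scheme} hold with $M$ independent of $\eta$. Let
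\[
Q_\eta=[-6,-5]\times[-\eta,0],\qquad|Q_\eta|=\eta .
\]

\begin{theorem}\label{th:sharp}
Consider the system \eqref{eq:ex} and the above scheme.
\begin{enumerate}
\item Let $\K$ be the closed unit disc centered at $(0,1)$. There is an absolute constant $B$ such that, for $\eta$ small and $h=B\eta^4/\log(1/\eta)$, we have $T\le7$ and
\[
z^h-v\ge c\,\eta^{-3}\log(1/\eta)\,h\qquad\text{on }Q_\eta .
\]
\item Let $\K=[0,1]^2$ and $\eta=1$. For $h$ small, we have $T\le7$ and $z^h-v\ge c\sqrt h$ on $Q_1$.
\end{enumerate}
\end{theorem}

Taking $\eta=2\delta$ in (i), we see that the factor $\delta^{-3}\log(1/\delta)$ in Theorem~\ref{th:main} cannot be replaced by one of smaller order. By (ii), almost everywhere convergence of order $1$ fails without Assumption~\ref{as:data}(ii).

\begin{proof}
Let $S(x)=-x_1-x_2/\eta$, so that $\nabla S\cdot b=-1$ for both controls. From $x\in Q_\eta$, the control $a=1$ during the time $2|x_2|/\eta$, followed by $a=0$, leads to the origin, which belongs to both targets. Hence $T(x)\le S(x)\le7$.

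\textbf{Reduction to a random walk.} Let $y$ be a node with $-3\le y_1<-3+h$. From $y$ on, the abscissa of the chain increases by $h$ at each step, and its height is a symmetric random walk with steps $\pm h$, whatever the controls. For the chain started at $y$, put
\[
F(y)=\E\big[\one_{N<\infty}\,e^{-\xi_{N,1}}\big].
\]
We shall prove, with $\gamma=\eta$ in case (i) and $\gamma=\sqrt h$ in case (ii), that
\begin{equation}\label{eq:F}
F(y)\le(1-\gamma)\,e^{y_2/\eta}\qquad\text{for all such nodes }y .
\end{equation}

Let us first see that this suffices. Start the chain from $x^h$, with $x\in Q_\eta$, under any strategy. Let $n$ be the first index with $\xi_{n,1}\ge-3$. It is almost surely finite. Since $t_N-t_n=\xi_{N,1}-\xi_{n,1}$, inequality \eqref{eq:F} gives
\[
\E\big[\one_{N<\infty}e^{-t_N}\big]\le(1-\gamma)\,\E\,e^{-t_n-S(\xi_n)} .
\]
The increments $U$ of $-t_k-S(\xi_k)$ have conditional mean zero and satisfy $|U|\le h/\eta$. The increments $V$ of $8h\eta^{-2}\xi_{k,1}$ lie in $[0,8h^2/\eta^2]$ and have conditional mean at least $4h^2/\eta^2$. By \eqref{eq:elem}, $\exp(-t_k-S(\xi_k)-8h\eta^{-2}\xi_{k,1})$ is a positive supermartingale. Consequently
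\[
1-z^h(x)\le(1-\gamma)\,e^{Ch/\eta^2}e^{-S(x)},\qquad\text{while}\qquad1-v(x)\ge e^{-S(x)}\ge e^{-7}.
\]
In both cases $h/\eta^2=o(\gamma)$. So $z^h(x)-v(x)\ge c\gamma$, which is the conclusion of the theorem.

We now prove \eqref{eq:F}, writing $Y=y_2$. Both targets lie in $[-1,1]\times[0,\infty)$. So they can be hit only during the first $\lfloor4/h\rfloor$ steps, and not during the first $\lfloor1/h\rfloor$ steps. Let $Z\ge0$ be the maximal rise of the walk, above its initial height, during $\lfloor4/h\rfloor$ steps. By Hoeffding's maximal inequality,
\begin{equation}\label{eq:Z}
\Pro(Z\ge u)\le e^{-u^2/(8h)}\qquad(u\ge0).
\end{equation}
On the other hand, let $0\le u\le h^{2/5}$. By the normal approximation of binomial tails \cite[Chapter VII]{Fel68}, after $\lfloor1/h\rfloor$ steps the walk has dropped by at least $u+4\sqrt h$ with probability at least $ce^{-Cu^2/h}$. By \eqref{eq:Z}, with probability at least $1-e^{-2}$ it then rises by less than $4\sqrt h$ during the next $\lfloor4/h\rfloor$ steps. So there is an absolute constant $B_0$ such that, for $h$ small,
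\begin{equation}\label{eq:miss}
\Pro(N=\infty)\ge c\,e^{-B_0u^2/h}\qquad\text{if }Y\le u\text{ and }0\le u\le h^{2/5}.
\end{equation}

\textbf{The disc.} Take $B=4\cdot36^2B_0$, and note that $h=o(\eta^4)$. A point of $\K$ satisfies $|x_1|\le\min\{1,\sqrt{2x_2}\}$, hence $e^{-x_1}\le1+3\sqrt{x_2}$. Since $\E\sqrt Z\le Ch^{1/4}=o(\eta)$, we get for $\eta$ small
\[
F(y)\le\Pro(N<\infty)+3\sqrt{\max\{Y,0\}}+\eta .
\]
If $Y\ge36\eta^2$, then $Y/\eta\ge3\sqrt Y+18\eta$, and
\[
(1-\eta)e^{Y/\eta}\ge e^{Y/\eta-2\eta}\ge1+3\sqrt Y+16\eta\ge F(y).
\]
If $-\eta^{3/2}\le Y\le36\eta^2$, then \eqref{eq:miss} with $u=36\eta^2$ gives $\Pro(N=\infty)\ge c\eta^{1/4}$, and
\[
F(y)\le1-c\eta^{1/4}+19\eta\le1-2\sqrt\eta\le(1-\eta)e^{Y/\eta}.
\]
If $Y<-\eta^{3/2}$, then $Y^2/(8h)\ge|Y|/\eta+2$. By \eqref{eq:Z}, $F(y)\le e\,\Pro(Z\ge|Y|)\le e^{-1}e^{Y/\eta}$. This proves \eqref{eq:F} in case (i).

\textbf{The square.} Here $F(y)\le\Pro(N<\infty)$. If $Y\ge2\sqrt h$, then $(1-\sqrt h)e^Y\ge1$. If $-h^{1/3}\le Y\le2\sqrt h$, then \eqref{eq:miss} gives $F(y)\le1-c\le(1-\sqrt h)e^Y$. If $Y<-h^{1/3}$, then \eqref{eq:Z} gives $F(y)\le e^{-Y^2/(8h)}\le e^{Y-1}$. This proves \eqref{eq:F} in case (ii).
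\end{proof}

\subsection{Failure of Order $1$ in the Maximum Norm for an Eikonal Equation}
We return to the setting of \cite{AL24}, described in Remark~\ref{rk:schemes}. Take a square grid of step $h$ containing the origin, and use orthonormal coordinates along its diagonals. Let now $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Put $g(s)=2(1+\cos\pi s)$, and define the speed by
\begin{equation}\label{eq:speed}
\frac1{f(x,\alpha)}=\big(1+\chi'(x_1)g(x_2)\big)|\alpha_1|+\big(1+7\chi(x_1)\big)|\alpha_2|,\qquad|\alpha|=1 .
\end{equation}
Let $\K$ be the closed unit disc centered at $(6,0)$. The speed is bounded above and away from zero, it is Lipschitz in $\alpha$, and $1/f$ has bounded derivatives of every order in $x$. The distance to $\K$ is convex, and it is semiconcave outside $\K$ by the interior ball criterion \cite[Lemma 3.3]{AL24}. These are the hypotheses of \cite[Theorem 4.7]{AL24}.

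\begin{proposition}\label{pr:counter}
For the speed \eqref{eq:speed}, the scheme of \cite{AL24} with the piecewise linear interpolation of \cite[Section 4.4.1]{AL24} satisfies $v(0)-z^h(0)\ge c\sqrt h$ for all small $h$.
\end{proposition}

\begin{proof}
Let $W(x)=x_1+\chi(x_1)g(x_2)$. Since $g\ge0$ and $|g'|\le7$, every velocity $b=f(x,\alpha)\alpha$ satisfies $\nabla W\cdot b+|b_2|\le1$, and so does every convex combination of velocities. Equality holds for $\alpha=(1,0)$, and also for $\alpha=(0,\pm1)$ when $x_1\le3$. Moving first vertically and then horizontally, we see that for $x_1\le3$,
\[
T(x)=m(x_2)-x_1,\qquad m(s)=\min_{y\in\K}\{y_1+g(y_2)+|y_2-s|\}.
\]
For $s=0$, the point $y=(6,1)$ gives the value $7$, and the points with $y_2=0$ give at least $9$. So the minimum is attained at two symmetric points $(y_1^*,\pm y_2^*)$ with $y^*_2>0$, and $m(s)\le m(0)-|s|$ for $|s|\le y_2^*$. As $m$ is $1$-Lipschitz, $m(s)\le m(0)-|s|+Cs^2$ for all $s$.

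Starting from $0$, use the control $\alpha=(1,0)$ during $n=\lfloor1/h\rfloor$ steps. For this control, the interpolation gives the weight $1-1/\sqrt2$ to each of the steps $h(1,\pm1)/\sqrt2$, and the weight $\sqrt2-1$ to the step $h(\sqrt2,0)$. The chain stays in $\bB_2$, where $\tau=h$. We have $\E\xi_{n,1}=nh$ and $\E\xi_{n,2}^2\le h$, and $\E|\xi_{n,2}|\ge c\sqrt h$ by the central limit theorem. The function $T$ is globally Lipschitz, and it is at least $1$ on $\bB_2$. So $\ell$ is bounded on $\bB_2$, and Proposition~\ref{pr:upper} gives $z^h\le v+Ch$ there. By \eqref{eq:scheme} and Jensen's inequality,
\begin{align*}
1-z^h(0)&\ge(1-h)^n\,\E[1-z^h(\xi_n)]\ge\exp\big(-nh-\E T(\xi_n)\big)-Ch\\
&=\exp\big(-\E\,m(\xi_{n,2})\big)-Ch\ge e^{-m(0)}+c\sqrt h
\end{align*}
for $h$ small. Since $m(0)=T(0)$, the result follows.
\end{proof}

\begin{remark}
In this example there are optimal routes on both sides of the axis, and the choice between them can be postponed. The chain waits, observes the noise, and takes the route which the noise has made shorter. The proof of \cite[Proposition 4.5]{AL24} applies Jensen's inequality as if later controls did not depend on earlier noise, and so it does not see this gain. By Proposition~\ref{pr:lower}, a gain of larger order than $h$ is possible only on the null set of points with $0<T<\infty$ and $\Lambda=\infty$.
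\end{remark}

\end{document}
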